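# Mix Sparse Optimization: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** The iterative mix thresholding algorithm with continuation (IMTC) solves least squares problems that penalize both nonzero entries and nonzero groups. The main convergence theorem of Hu, Lu, Yang and Zhang states that its iterates tend to a local minimum, and a companion theorem states that the rate is linear. We prove both in one short argument, using only the expansion of a square and the spectral theorem. The two thresholding stages are read as a single choice of an index set, and the limit is identified before convergence is known. No rank condition is imposed, which closes a gap in the preprint's proof of the rate. A separate argument extends convergence to thresholds that tend to zero.

**Keywords** mix sparse optimization, $\ell_0$ regularization, iterative thresholding algorithm, continuation technique, linear convergence

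## 1 Introduction

Many linear inverse problems have solutions that occupy few groups of variables and few entries within those groups. Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and a partition $\mathcal G_1,\dots,\mathcal G_N$ of $\{1,\dots,n\}$, such solutions can be sought through the problem

$$\min_{x\in\mathbb R^n}\ F(x):=\|Ax-b\|^2+\lambda\|x\|_{2,0}+\tau\|x\|_0. \tag{1.1}$$

Here $\|x\|_{2,0}$ counts the nonzero groups, $\|x\|_0$ counts the nonzero entries, and $\lambda,\tau\ge0$.

### 1.1 Iterative thresholding methods

Blumensath and Davies [2] analyzed hard thresholding in the case $\lambda=0$. In their argument, descent forces the steps to vanish, the threshold then freezes the support, and the method becomes a Landweber iteration [5]. Lu [7] treated smooth convex losses by way of the convergence theory of projected gradient methods. Yap, Zhang and Shen [9] and Ye and Li [10] studied thresholding for constrained versions of (1.1). The linear-rate complexity bounds in [7, 10] assume strong convexity.

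Hu, Lu, Yang and Zhang introduced the IMTC, in which the stepsizes and regularization parameters vary. Their main result is convergence to a local minimum [3, Theorem 3.2], with a linear rate [3, Theorem 3.3]. A journal version is [4]; our comparisons and numbering refer only to the preprint [3].

The proof in [3] computes three proximal operators and imports a descent lemma. After freezing the support, it obtains convergence from a three-point inequality, monotonicity of the distances to the solutions, an $O(1/k)$ estimate and a cluster point. The rate is then treated separately, using an optimality condition derived by subdifferential calculus.

### 1.2 Aims of this paper

We keep the outline of [2] and remove this machinery by means of two observations.

(i) The two thresholding stages together select an index set of maximal score. Comparing it with the previous support gives descent directly.

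(ii) Once the support is frozen, the iterates move only in the row space of the active submatrix. The normal equations have exactly one solution reachable by such moves. Subtracting it leaves a linear contraction, so convergence, stationarity and the rate come from one identity.

The ingredients are classical. Scoring individual entries is the usual way to solve separable $\ell_0$ subproblems (cf. [8, Section 3]), and restriction to the row space is standard for Landweber iterations. The check of local minimality follows [6, Proposition 3] and [3, Theorem 3.1]. Our contribution is to show that these facts alone suffice. None of the cited results is used as a premise.

Theorem 2.1 gives convergence and the linear rate whenever $\tau>0$. This is the whole setting of the proofs in [3], whose inequality (3.25) requires $\tau>0$. It also covers the pure group case $\tau_k\equiv0$, $\lambda>0$. Theorem 3.1 extends convergence to a local minimum to all remaining parameters, for which we claim no rate.

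### 1.3 Notations and organization

Vectors carry the Euclidean norm and matrices the spectral norm. We write $f(x):=\|Ax-b\|^2$. For an index set $\mathcal S$, the vector $x_{\mathcal S}\in\mathbb R^n$ agrees with $x$ on $\mathcal S$ and is zero elsewhere.

Section 2 contains the complete short proof. Section 3, which is not needed for it, treats vanishing thresholds.

## 2 Convergence theory of IMTC

We first recall the method of [3].

**Algorithm 2.1 (IMTC).** Take $x^0\in\mathbb R^n$, stepsizes $v_k$, and nonincreasing sequences $\lambda_k\to\lambda$ and $\tau_k\to\tau$. For $k\ge0$, each index $j$ and each group $\mathcal G_i$, set

$$z^k:=x^k-2v_kA^\top(Ax^k-b), \tag{2.1}$$

$$y^k_j:=\begin{cases}z^k_j,&\text{if } |z^k_j|^2>2v_k\tau_k,\\ 0,&\text{otherwise,}\end{cases} \tag{2.2}$$

$$x^{k+1}_{\mathcal G_i}:=\begin{cases}y^k_{\mathcal G_i},&\text{if } \|y^k_{\mathcal G_i}\|^2>2v_k\big(\lambda_k+\tau_k\|y^k_{\mathcal G_i}\|_0\big),\\ 0,&\text{otherwise.}\end{cases} \tag{2.3}$$

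From now on $\{x^k\}$ denotes these iterates and $\mathcal S_k:=\operatorname{supp}(x^k)$, so that $x^{k+1}=z^k_{\mathcal S_{k+1}}$. As in [3], we assume

$$0<\underline v:=\inf_k v_k\le\bar v:=\sup_k v_k<\frac1{2\|A\|^2}. \tag{2.4}$$

The proof needs one lemma.

**Lemma 2.1.** $x^{k+1}-x^k\to0$.

*Proof.* For an index set $\mathcal S$, let

$$c_k(\mathcal S):=\lambda_k\,|\{i:\mathcal G_i\cap\mathcal S\ne\emptyset\}|+\tau_k|\mathcal S|.$$

Fix $k$ and write $z:=z^k$ and $d:=x^{k+1}-x^k$. Give index $j$ the score $z_j^2/(2v_k)-\tau_k$. Then

$$\frac{\|z_{\mathcal S}\|^2}{2v_k}-c_k(\mathcal S)$$

is the total score of $\mathcal S$, less a fee $\lambda_k$ for each group it meets. To maximize it, take the indices of positive score in those groups whose positive scores sum to more than the fee. By (2.2) and (2.3), this set is $\mathcal S_{k+1}$.

Since $x^{k+1}=z_{\mathcal S_{k+1}}$ and $x^k$ vanishes outside $\mathcal S_k$, it follows that

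$$\frac{\|x^{k+1}-z\|^2-\|x^k-z\|^2}{2v_k}\le\frac{\|z_{\mathcal S_k}\|^2-\|z_{\mathcal S_{k+1}}\|^2}{2v_k}\le c_k(\mathcal S_k)-c_k(\mathcal S_{k+1}).$$

By (2.1), the left-hand side equals

$$2\langle Ad,Ax^k-b\rangle+\frac{\|d\|^2}{2v_k}=f(x^{k+1})-f(x^k)+\frac{\|d\|^2}{2v_k}-\|Ad\|^2.$$

Put $E_k:=f(x^k)+c_k(\mathcal S_k)\ge0$. As $c_{k+1}\le c_k$, we obtain

$$\Big(\frac1{2\bar v}-\|A\|^2\Big)\|x^{k+1}-x^k\|^2\le E_k-E_{k+1}.$$

The coefficient is positive by (2.4), and summing over $k$ proves the lemma. □

We can now prove the main theorem together with its rate.

**Theorem 2.1.** *Suppose that $\tau>0$, or that $\tau_k\equiv0$ and $\lambda>0$. Then there exist a local minimum $x^*$ of (1.1), $\eta\in(0,1)$ and $K\in\mathbb N$ such that*

$$\|x^{k+1}-x^*\|\le\eta\,\|x^k-x^*\|\quad\text{for each }k\ge K. \tag{2.5}$$

*Proof.* If $\tau>0$, call each single index a *block* and put $\mu:=\tau$. Otherwise call each group a block and put $\mu:=\lambda$.

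*Step 1: the blocks freeze.* Every nonzero block of $x^{k+1}$ equals the corresponding block of $z^k$ and has norm greater than $\sqrt{2\underline v\mu}$. By Lemma 2.1, the set of nonzero blocks is therefore constant from some index $K$ on. Let $\mathcal S$ be their union, and let $B$ be $A$ with the columns outside $\mathcal S$ replaced by zero. Then

$$x^{k+1}=x^k-2v_kB^\top(Bx^k-b)\quad\text{for each }k\ge K.$$

*Step 2: the error contracts.* The matrix $B^\top B$ maps $V:=\operatorname{range}(B^\top)=(\ker B)^\perp$ bijectively onto itself. Hence there is $x^*\in x^K+V$ with $B^\top(Bx^*-b)=0$, and

$$x^{k+1}-x^*=(\mathbf I-2v_kB^\top B)(x^k-x^*)\quad\text{for each }k\ge K.$$

These errors start in $V$ and so remain in $V$. If $B=0$, they are all zero. Otherwise the eigenvalues of $B^\top B$ on $V$ lie in $[\sigma^2,\|A\|^2]$, where $\sigma$ is the smallest positive singular value of $B$. By (2.4), inequality (2.5) holds with $\eta:=1-2\underline v\sigma^2$.

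*Step 3: the limit is a local minimum.* The point $x^*$ is supported in $\mathcal S$. By the normal equations, it minimizes $f$ among all vectors supported in $\mathcal S$. Every $x$ close enough to $x^*$ satisfies

$$\operatorname{supp}(x)\supseteq\operatorname{supp}(x^*)\quad\text{and}\quad f(x)>f(x^*)-\mu.$$

If $x$ is supported in $\mathcal S$, then neither $f$ nor the penalty is smaller at $x$ than at $x^*$. If not, $x$ has an additional nonzero block, which raises the penalty by at least $\mu$. In both cases $F(x)\ge F(x^*)$. □

**Remark 2.1.** The proof of [3, Theorem 3.3] uses the bound $\|\mathbf I-2v_kA^\top A\|<1$. This norm equals $1$ whenever $\ker A\ne\{0\}$, and in particular whenever $m<n$. Step 2 shows that the stated rate nevertheless holds, even if the active columns are linearly dependent.

## 3 Convergence as $\tau_k\to0$

When $\tau=0$, nonzero entries can be arbitrarily small, and Step 1 is not available in general. The following proposition replaces Steps 1 and 2. It uses the thresholds only through Lemma 2.1. Its setting resembles that of products of contractions in arbitrary order, studied by Amemiya and Ando [1], although the affine maps here need not share a fixed point.

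**Proposition 3.1.** *For all $\lambda,\tau\ge0$, the sequence $\{x^k\}$ converges.*

*Proof.* For each index set $\mathcal S$, define the affine map $r_{\mathcal S}(x):=x_{\mathcal S^c}+(\nabla f(x))_{\mathcal S}$. With $\mathcal S=\mathcal S_{k+1}$, we have $x^k-x^{k+1}=x^k_{\mathcal S^c}+v_k(\nabla f(x^k))_{\mathcal S}$. The two terms have disjoint supports, so Lemma 2.1 and (2.4) give

$$r_{\mathcal S_{k+1}}(x^k)\to0. \tag{3.1}$$

Moreover, if $r_{\mathcal S_{k+1}}(p)=0$, then

$$\|x^{k+1}-p\|=\big\|\big((\mathbf I-2v_kA^\top A)(x^k-p)\big)_{\mathcal S_{k+1}}\big\|\le\|x^k-p\|. \tag{3.2}$$

Choose a maximal family $\mathcal C$ of index sets such that the affine map $r:=(r_{\mathcal S})_{\mathcal S\in\mathcal C}$ satisfies $\liminf_k\|r(x^k)\|=0$. This is possible because the empty family qualifies and there are finitely many families.

The range of $r$ is closed, so $X:=r^{-1}(0)$ is nonempty. The linear part of $r$ is injective on the orthogonal complement of its kernel. Hence $\|r(x)\|$ and $\operatorname{dist}(x,X)$ are bounded by constant multiples of each other, and $\liminf_k\operatorname{dist}(x^k,X)=0$.

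There exist $\epsilon_0>0$ and $K$ such that

$$k\ge K\ \text{ and }\ \operatorname{dist}(x^k,X)<\epsilon_0\quad\Longrightarrow\quad\mathcal S_{k+1}\in\mathcal C. \tag{3.3}$$

Indeed, otherwise $r(x^k)\to0$ along a subsequence on which $\mathcal S_{k+1}$ is a fixed set outside $\mathcal C$. By (3.1), that set could be added to $\mathcal C$, contradicting maximality.

Given $\epsilon\in(0,\epsilon_0)$, choose $k\ge K$ and $p\in X$ with $\|x^k-p\|<\epsilon$. By (3.2), (3.3) and induction, $\|x^l-p\|<\epsilon$ for each $l\ge k$. Thus $\{x^k\}$ is a Cauchy sequence. □

It remains to identify the limit.

**Theorem 3.1.** *For all $\lambda,\tau\ge0$, the sequence $\{x^k\}$ converges to a local minimum of (1.1).*

*Proof.* By Theorem 2.1, we may assume that $\tau=0$. Let $x^*$ be the limit given by Proposition 3.1. Note that

$$v_k\nabla f(x^k)=(x^k-x^{k+1})+(x^{k+1}-z^k). \tag{3.4}$$

Suppose first that $\lambda=0$. By (2.2) and (2.3),

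$$|x_j^{k+1}-z_j^k|^2\le2\bar v(\lambda_k+n\tau_k)\to0\quad\text{for each }j.$$

Then (3.4) gives $\nabla f(x^*)=0$, so $x^*$ minimizes $F=f$.

Suppose now that $\lambda>0$, and let $\mathcal S$ be the union of the nonzero groups of $x^*$. These groups are retained in (2.3) for all large $k$, and then

$$|x_j^{k+1}-z_j^k|^2\le2\bar v\tau_k\to0\quad\text{for each }j\in\mathcal S.$$

By (3.4), $(\nabla f(x^*))_{\mathcal S}=0$, so $x^*$ minimizes $f$ among the vectors supported in $\mathcal S$. Step 3 in the proof of Theorem 2.1 now applies, with the groups as blocks and $\mu=\lambda$. □
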